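# Existence and Size of Salient Feature Subsets for Graphical Models with Bounded Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Results on salient feature recovery assume that a few of the d variables carry the divergence between two distributions. We ask when such a set is forced to exist. We show that a bounded likelihood ratio, previously used only as a regularity condition, forces one for all pairwise graphical models. To retain both the KL-divergence and the Chernoff information to within ε, the worst-case number of features is Θ(1/ε) for trees and Θ(Δ/ε) for graphs of maximum degree Δ. On arbitrary graphs, $O(\sqrt{d/\epsilon})$ features suffice, and this is optimal for Ising models up to a factor of order $\sqrt{\log d\log\log d}$. With three-way interactions, a constant fraction of all features may be needed. The main converse constructs fully observed Ising models in which no small set of variables predicts a bounded quadratic statistic. For trees, a polynomial-time decoder finds a suitable set from O(log d) samples without learning either tree.**

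***Index Terms*—Salient feature subset, Error exponents, Ising models, Grothendieck's inequality, Tree distributions.**

## I. Introduction

Suppose that a registry records $10^6$ measurements on each of many sick and healthy patients, and that a clinic can afford to take only a few hundred of them. Each population is described by a graphical model. The disease is hard to diagnose: no patient profile changes its odds by more than a factor of 20. Every measurement may nevertheless be slightly relevant. Must there be a short panel of measurements that is almost as informative as the full record?

Tan, Johnson and Willsky [1] call a set of features *salient* if it preserves the error exponent for testing one distribution against the other. They assume that a small salient set exists and study its recovery. Separately, they bound the log-likelihood ratio by a constant $L$ to control error probabilities, and they impose tree structure to speed up the search. Our question is whether these two auxiliary assumptions already imply an approximate form of the main one.

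Neither does so alone. The ratio may be a bounded function of the parity of all the features, and two product distributions may differ substantially in every coordinate. Together, however, they give the following worst-case sizes for a set that loses at most a small amount $\epsilon$ in the error exponents.

| Class of the two models | Features needed |
|---|---|
| Trees, alphabet $\mathcal X$ | $\Theta(\lvert\mathcal X\rvert L^2/\epsilon)$ |
| Pairwise, maximum degree $\Delta$ | $\Theta(\Delta/\epsilon)$ |
| Pairwise, arbitrary graphs | $\sqrt{d/\epsilon}$, up to a factor $O(\sqrt{\log d\log\log d})$ |
| Three-way interactions | $\Theta(d)$ |

In the first two rows $d$ is unrestricted, and in the third $\epsilon\ge1/d$. The last three rows refer to binary features and fixed $L$.

We make three contributions. First, we prove the upper bounds, which place no condition on the strength of the interactions. Second, we prove converses for fully observed Ising models; this is the main result. Third, for trees we determine the dependence on all parameters and give an efficient decoder.

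The closest earlier work concerns bounded polynomials. Dinur, Friedgut, Kindler and O'Donnell [2] showed that, under the uniform measure, a bounded polynomial of fixed degree is close to a function of boundedly many variables. Our converse shows that this fails for quadratics under Ising measures, even on graphs of maximum degree three. Aaronson and Ambainis [3] showed that a bounded quadratic can be estimated with $O(\sqrt d)$ queries; see [4], [5] for corrected proofs and [6] for the role of Grothendieck's inequality. Our bound for arbitrary graphs adapts this sampling idea. Our bound for sparse graphs combines Littlewood's mixed-norm argument with Maurey's method [7].

The Forrelation problem of [3] also supplies the starting point for our converse. Its hard distributions are mixtures over latent variables, so they give no lower bound for graphical models in which every variable may be selected. We overcome this by masking the latent variables, in the spirit of private circuits [8], at logarithmic cost per latent bit. Work on learning juntas under Markov random fields [9], like [1], assumes that the small set exists.

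## II. Notation, System Model and Definitions

Let $P,Q$ be nowhere-zero distributions on $\mathcal X^d$, with $\mathcal X$ finite, and let $f:=\log(P/Q)$. Logarithms are natural. The marginals on $S\subset\{1,\ldots,d\}$ are $P_S,Q_S$. We write $D(P\|Q)$ for the KL-divergence and

$$D^*(P,Q):=-\min_{\tau\in[0,1]}\log\sum_x P(x)^\tau Q(x)^{1-\tau}$$

for the Chernoff information. An *Ising model* is a distribution on binary variables proportional to the exponential of a polynomial of degree at most two.

The symbol $C_0$ denotes absolute constants. The positive constants $c,C$ depend only on $L$ and $|\mathcal X|$. All may change from line to line.

### A. Approximately Salient Sets

*Definition 1 (ε-Salient Set):* The *losses* of $S$ are

$$\ell(S):=D(P\|Q)-D(P_S\|Q_S),\qquad \ell^*(S):=D^*(P,Q)-D^*(P_S,Q_S).$$

The set $S$ is *ε-salient* if both are at most $\epsilon$.

Both losses are nonnegative and do not increase when $S$ is enlarged.

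### B. Comparison of the Two Losses

By [1, Lemma 1], the two losses vanish together. We need a quantitative version. Define

$$v(S):=\min_g\ \mathbb E_Q\big(f(x)-g(x_S)\big)^2 .$$

*Lemma 1 (Equivalence of Losses):* If $|f|\le L$, then $\ell(S)$ and $\ell^*(S)$ both lie in $[c\,v(S),\,C\,v(S)]$.

All proofs are in the appendices.

## III. Conditions for the Existence of Small Salient Subsets

### A. Assumptions on the Distributions

A1: (*Bounded likelihood ratio*) $|f(x)|\le L$ for all $x\in\mathcal X^d$.

A2: (*Pairwise differences*) $f$ is a sum of functions of at most two variables each.

The pairs that occur in A2 form the *change graph*. Let $a\ge1$ be an integer such that its edges can be oriented with all out-degrees at most $a$. If $P$ and $Q$ are Markov on two possibly different trees, we may take $a=2$. If they are pairwise models of maximum degree $\Delta$, we may take $a=2\Delta$.

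### B. An Achievability Result

*Theorem 2 (Achievability):* Assume A1 and A2, and let $2\le k\le d$. Each of the following bounds holds for some $S$ with $|S|\le k$:

$$\ell(S)+\ell^*(S)\le C_0\,\frac{a\,|\mathcal X|\sqrt{\min\{a,|\mathcal X|\}}\;L^2}{k},\tag{1}$$

$$\ell(S)+\ell^*(S)\le C\,\frac{d}{k^2}.\tag{2}$$

For (1) we sample interactions. For (2) we sample features and use all interactions among them. The proof also restricts exactly salient sets.

*Corollary 3 (Size of an Exactly Salient Set):* Assume A1 and A2. Suppose that $|S|=k<d$, that $\ell(S)=0$, and that $\ell(S')\ge\eta>0$ for every other set $S'$ of size $k$. Then $k\le C/\sqrt\eta$.

Apart from A2, these are the assumptions of [1], where $\eta$ and $L$ are fixed and $k$ may grow. Thus $k$ cannot grow in that setting for any family of pairwise models.

### C. A Converse Result

Theorem 2 uses only the structure of $P/Q$. One might expect smaller sets when $P$ and $Q$ are themselves pairwise models. The next theorem shows that this gains almost nothing. Let $\Lambda_d:=\log d\,\log\log d$.

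*Theorem 4 (Main Result: Converse):* Fix $L>0$ and $k\ge1$.

(a) For every $d\ge\max\{2k,16\}$, there are Ising models $P,Q$ on $d$ variables satisfying A1 such that

$$\min\{\ell(S),\ell^*(S)\}\ge c\min\Big\{1,\frac{d}{k^2\Lambda_d}\Big\}\quad\text{whenever }|S|\le k.\tag{3}$$

If $P,Q$ are only required to satisfy A1 and A2, the factor $\Lambda_d$ can be deleted.

(b) For every $\Delta\ge1$ and $d\ge C_0k\Delta^{13}$, there are Ising models $P,Q$ on a common $d$-vertex graph of maximum degree at most $\Delta$, satisfying A1, such that

$$\min\{\ell(S),\ell^*(S)\}\ge c\min\{1,\Delta/k\}\quad\text{whenever }|S|\le k.\tag{4}$$

Moreover, the graph of $Q$ alone has maximum degree at most three.

In the construction, a latent sign reverses many weak correlations. A bounded quadratic detects their combined effect, but a small set of variables sees too few of them. Each latent bit is then replaced by an affine function of many observed bits. This keeps the model pairwise, and the lines of a finite plane ensure that small sets of the new bits are almost uninformative.

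### D. Higher-Order Interactions

Pairwise structure cannot be relaxed to the next order.

*Proposition 5 (Three-Way Interactions):* For $L>0$ and $d\ge8$, there are distributions $P,Q$ on $\{\pm1\}^d$ satisfying A1, with $\log P$ and $\log Q$ of degree at most three, such that $\min\{\ell(S),\ell^*(S)\}\ge c$ whenever $|S|\le d/8$.

## IV. Specialization to Tree Distributions

For trees, (1) is sharp in every parameter.

*Theorem 6 (Trees):* Let $k\ge|\mathcal X|\max\{1,L\}$ and $d\ge5k$. Every pair of tree distributions satisfying A1 has a set of at most $k$ features that is $(C_0|\mathcal X|L^2/k)$-salient. Conversely, there is such a pair, Markov on a common tree, for which every set of at most $k$ features has both losses at least $|\mathcal X|L^2/(72k)$.

Now suppose that we observe $n$ i.i.d. samples from each of $P$ and $Q$. A good set can be found by greedy $\ell_1$-constrained logistic regression, a method studied in [10], [11].

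*Proposition 7 (Efficient Decoder):* Assume A1 and A2, and let $2\le k\le d$. A decoder that knows only $L$, $a$ and $k$ runs in time $O(kd^2(n+|\mathcal X|^2))$ and returns $S$ with $|S|\le k$ such that, with probability at least $1-\delta$,

$$\ell(S)+\ell^*(S)\le C\Big(\frac ak+\sqrt{\frac{a\log(d/\delta)}{n}}\Big).$$

For trees, $O(\epsilon^{-2}\log d)$ samples therefore yield an ε-salient set of size $O(1/\epsilon)$. The two trees may differ, and the set need not be connected in either.

## V. Conclusion and Further Work

A bounded likelihood ratio forces a small, approximately salient set for pairwise models, and fails to do so for three-way interactions. Two questions remain open. We do not know whether the factor $\Lambda_d$ in (3) can be removed for Ising models. Our converses also use very strong couplings, and the corresponding sizes for bounded couplings remain to be determined.

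## Appendix A: Proof of Lemma 1

Write $\asymp$ for equality up to factors depending only on $L$. Let $r=e^f$ and $r_S=P_S/Q_S=\mathbb E_Q[r\mid x_S]$. Both lie in $[e^{-L},e^L]$. Conditional expectations minimize mean squared error, and the exponential is bi-Lipschitz on $[-L,L]$. Hence $u:=\mathbb E_Q(r-r_S)^2\asymp v(S)$.

For smooth convex $\varphi$, expand around $r_S$. The linear term has mean zero, so $\mathbb E_Q\varphi(r)-\mathbb E_Q\varphi(r_S)$ lies between $\frac u2\min\varphi''$ and $\frac u2\max\varphi''$, with extrema taken over $[e^{-L},e^L]$. The choice $\varphi(r)=r\log r$ gives $\ell(S)\asymp v(S)$.

Put $Z(\tau)=\mathbb E_Qr^\tau$ and $Z_S(\tau)=\mathbb E_Qr_S^\tau$. Both lie in $[e^{-L},1]$, so the choice $\varphi(r)=-r^\tau$ gives

$$\log Z_S(\tau)-\log Z(\tau)\asymp\tau(1-\tau)\,v(S).\tag{5}$$

The loss $\ell^*(S)$ is at most the left side of (5) at a minimizer of $Z$, and at least its value at a minimizer $\tau_S$ of $Z_S$. Applying (5) to the pair $(P_S,Q_S)$ and the empty set gives

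$$-\log Z_S(\tau)\asymp\tau(1-\tau)\operatorname{Var}_Q(\log r_S).$$

Comparison with $\tau=1/2$ shows that $\tau_S(1-\tau_S)\ge c$. If the variance is zero, we simply take $\tau_S=1/2$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 3

### A. Coefficient Bounds

Fix a symbol $0\in\mathcal X$. By A2,

$$f(x)=f(\mathbf 0)+\sum_if_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j),$$

where each $f_i$ and $f_{ij}$ vanishes if one of its arguments is $0$, and $f_{ij}\equiv0$ off the change graph. Set $f_{ji}(\beta,\alpha)=f_{ij}(\alpha,\beta)$ and $f_{ii}=0$. For any $x,x'$ and any index set $I$,

$$\sum_{i\in I,\,j\notin I}f_{ij}(x_i,x'_j)=f(x_I,x'_{I^c})-f(x_I,\mathbf 0)-f(\mathbf 0,x'_{I^c})+f(\mathbf 0).$$

Averaging over a uniformly random $I$ gives $|\sum_{i,j}f_{ij}(x_i,x'_j)|\le16L$. It follows that $|\sum_if_i(x_i)|\le10L$ for all $x$, and therefore $\sum_i\|f_i\|_\infty\le20L$.

Setting a coordinate to $0$ deletes its terms. Splitting into four sign classes therefore gives, for all sign vectors $u,u'$,

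$$\Big|\sum_{i,j}u_iu'_jf_{ij}(x_i,x'_j)\Big|\le64L.\tag{6}$$

Let $\rho_i(x')=\max_\alpha(\sum_jf_{ij}(\alpha,x'_j)^2)^{1/2}$. In (6), choose $x_i$ to attain this maximum, take $u'$ uniformly at random, and optimize $u$. Khintchine's inequality, $\mathbb E|\sum_j u'_jb_j|\ge\|b\|_2/\sqrt2$, yields

$$\sum_i\rho_i(x')\le91L\quad\text{for every }x'.\tag{7}$$

### B. Proof of (1)

Let $e$ range over the vertices and edges of the change graph. Apply Cauchy–Schwarz to the at most $a$ outgoing edges at each vertex. By (7),

$$\sum_e|f_e(x)|\le W_1:=111L\sqrt a\quad\text{for every }x.$$

For each symbol $\beta$, we also have

$$\sum_{j:\,i\to j}\max_\alpha f_{ij}(\alpha,\beta)^2\le\min\{a,|\mathcal X|\}\,\rho_i(\beta,\ldots,\beta)^2 .$$

Using Cauchy–Schwarz again and summing over $i$ and $\beta$ gives

$$W:=\sum_e\|f_e\|_\infty\le W_0:=111L|\mathcal X|\sqrt{a\min\{a,|\mathcal X|\}}.\tag{8}$$

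Put $r=\lfloor k/2\rfloor$ and $\epsilon=W_0W_1/r$. If $r<W_0$, the empty set has total loss at most $2L\le\epsilon$. The case $W=0$ is also trivial.

Otherwise, draw $r$ independent indices $e$ with probabilities $\|f_e\|_\infty/W$. Let $S$ consist of the features that they involve. Let $g$ be $f(\mathbf 0)$ plus the average of the sampled functions $Y=Wf_e/\|f_e\|_\infty$.

For fixed $x$ we have $\mathbb Eg=f$, $|Y|\le r$ and $\mathbb EY^2\le W_0W_1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{\theta(g(x)-f(x))}\le e^{\theta^2\epsilon}\qquad(|\theta|\le1).\tag{9}$$

The function $g$ depends only on $x_S$, so the Donsker–Varadhan inequality gives $D(P_S\|Q_S)\ge\mathbb E_Pg-\log\mathbb E_Qe^g$. By Jensen's inequality and (9), $\mathbb E\,\ell(S)\le\epsilon$.

Next let $\tau$ minimize $Z$. Hölder's inequality gives

$$Z_S(\tau)\le\big(\mathbb E_Pe^{-(1-\tau)g}\big)^\tau\big(\mathbb E_Qe^{\tau g}\big)^{1-\tau}.$$

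Both expectations equal $Z(\tau)$ when $g=f$. By Jensen's inequality and (9), $\mathbb E\,\ell^*(S)\le\tau(1-\tau)\epsilon$. Some realization thus has total loss at most $5\epsilon/4$, which proves (1).

### C. Proof of (2)

Let $\phi(x)$ have coordinates $\phi_0=1$ and $\phi_{i\alpha}=\mathbf 1\{x_i=\alpha\}$ for $\alpha\ne0$. Then $f=f(\mathbf 0)+\phi^TM\phi$, where $M$ is symmetric with

$$M_{00}=0,\qquad M_{0,i\alpha}=f_i(\alpha)/2,\qquad M_{i\alpha,j\beta}=f_{ij}(\alpha,\beta)/2.$$

Let $\|M\|_{\infty\to1}$ be the maximum of $u^TMu'$ over sign vectors. Applying (6) to each pair of symbols shows that $\|M\|_{\infty\to1}\le52L|\mathcal X|^2$.

Grothendieck's factorization theorem [12, Theorem 2.1] provides probability vectors $\pi,\pi'$ such that, for all real $u,u'$,

$$|u^TMu'|\le2\|M\|_{\infty\to1}\Big(\sum_p\pi_pu_p^2\Big)^{1/2}\Big(\sum_p\pi'_pu_p'^2\Big)^{1/2}.$$

For $i=0,\ldots,d$, let $3w_i$ be $1/(d+1)$ plus the mass of $\pi+\pi'$ on the coordinates belonging to $i$. Then $w_i>0$ and $\sum_iw_i=1$. Let $\Omega$ be diagonal, with entry $w_i$ at each coordinate belonging to $i$. The matrix $\bar M=\Omega^{-1/2}M\Omega^{-1/2}$ has operator norm at most $K:=312L|\mathcal X|^2$.

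Define $\partial_i(x)=f_i(x_i)+\sum_jf_{ij}(x_i,x_j)$. It equals $2(M\phi)_{ix_i}$ if $x_i\neq0$, and zero otherwise. Since $\|\Omega^{1/2}\phi\|_2\le1$ and each row of $\bar M$ has norm at most $K$,

$$\sum_{i\ge1}\frac{\partial_i(x)^2}{w_i}\le4K^2,\qquad\sum_{i<j}\frac{f_{ij}(x_i,x_j)^2}{w_iw_j}\le2dK^2.\tag{10}$$

Include each $i$ in $S$ independently with probability $p_i=\min\{1,kw_i/2\}$. The variables $\xi_i=\mathbf 1\{i\in S\}/p_i-1$ are centered, with variance at most $2/(kw_i)$. The function

$$g=f(\mathbf 0)+\sum_i(1+\xi_i)f_i+\sum_{i<j}(1+\xi_i)(1+\xi_j)f_{ij}$$

depends only on $x_S$, and $g-f=\sum_i\xi_i\partial_i+\sum_{i<j}\xi_i\xi_jf_{ij}$. These terms are orthogonal, so (10) gives

$$\mathbb E\,v(S)\le 8K^2/k+8K^2d/k^2\le16K^2d/k^2 .$$

By Markov's inequality, $|S|\le k$ with probability at least $1/2$. Some such $S$ has $v(S)\le32K^2d/k^2$, and Lemma 1 proves (2). ∎

### D. Proof of Corollary 3

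By Lemma 1, $f$ depends only on $x_S$. For $i\in S$, the function $f-\partial_i$ is $f$ with $x_i$ set to $0$, so it depends only on $x_{S\setminus\{i\}}$. The set $S\setminus\{i\}$ is contained in a $k$-set other than $S$. Hence

$$\mathbb E_Q\partial_i^2\ge v(S\setminus\{i\})\ge c\eta.$$

By (10) and Cauchy–Schwarz, $4K^2\ge c\eta\sum_{i\in S}1/w_i\ge c\eta k^2$. ∎

## Appendix C: Proof of Theorem 4

Put $\gamma=10^{-3}$. An *$m$-block* is an Ising model $R$ together with a polynomial $F$ of degree at most two, bounded by $1$ in absolute value on the whole cube, such that

$$\min_g\mathbb E_R(F-g)^2>\gamma^2,\tag{11}$$

where $g$ ranges over functions of at most $m$ variables. We may restrict to $|g|\le1$, so (11) is stable under small perturbations of $R$.

### A. Two Families of Matrices

Call $A\in\{0,\pm1\}^{N\times N}$ *$(\kappa,m)$-good* if $m\le\sqrt N$ and the following hold:

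1. Each row has between $\kappa/4$ and $\kappa$ nonzero entries, and each column has at most $\kappa$.
2. $|y^TAx|\le2N\sqrt\kappa$ for all sign vectors $x,y$.
3. Each $m\times m$ submatrix has at most $\gamma^2\kappa$ nonzero entries.

A Hadamard matrix is $(N,m)$-good whenever $m\le\gamma\sqrt N$.

For all large $\kappa$ there is also a good matrix with $N=\kappa^6$ and $m=\lfloor\gamma^2\kappa/6\rfloor$. Make each entry nonzero independently with probability $p=\kappa/(2N)$. By Chernoff's bound, condition 1 fails with probability at most $4Ne^{-\kappa/16}$. Since $m^2p\le N^{-1/2}$, condition 3 fails with probability at most $N^{2m}(m^2p)^{6m}\le N^{-m}$. Fix a support satisfying both conditions and choose the signs at random. By Hoeffding's inequality, condition 2 fails with probability at most $4^Ne^{-2N}<1$.

### B. From Matrices to Blocks

*Lemma 8 (Construction of Blocks):* If $A$ is $(\kappa,m)$-good and $N$ exceeds an absolute constant, there is an $m$-block with $O(N\Lambda_N)$ variables. They include $x,y\in\{\pm1\}^N$, and $F=y^TAx/(2N\sqrt\kappa)$.

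*Proof:* Condition 2 gives $|F|\le1$. All error terms below are uniform as $N\to\infty$.

*Step 1: a latent sign.* Put $\sigma^2=\log N$. Let $\mathcal N_\mu$ be the distribution on $\mathbb Z+\frac12$ proportional to $\exp(-(z-\mu)^2/2\sigma^2)$. By Poisson summation, its normalizing constant is

$$\sqrt{2\pi}\,\sigma\,\big(1+O(N^{-19})\big),\quad\text{uniformly in }\mu.\tag{12}$$

Let $x$ be uniform and put $\zeta=Ax/\sqrt\kappa$. Given $x$, draw $Z_j\sim\mathcal N_{\sigma\zeta_j}$ independently. Let $s$ be an independent uniform sign, and set $y_j=s\operatorname{sgn}Z_j$.

Comparing sums with integrals gives $\mathbb E[\operatorname{sgn}Z_j\mid x]=2\Phi(\zeta_j)-1+O(1/\sigma)$, where $\Phi$ is the standard normal distribution function. We have $\frac14\le\mathbb E\zeta_j^2\le1$ and $\mathbb E\zeta_j^4\le3(\mathbb E\zeta_j^2)^2$. The Paley–Zygmund inequality gives $\Pr(|\zeta_j|\ge\frac14)\ge\frac3{16}$. Therefore

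$$\mathbb E[sF]\ge\tfrac12\cdot\tfrac3{16}\cdot\tfrac14\big(2\Phi(\tfrac14)-1\big)-o(1)\ge4\gamma.\tag{13}$$

Now fix index sets $I,J$ of size at most $m$. The vector $x'=(x_I,s\,x_{I^c})$ is uniform and independent of $s$. Given $(s,x')$, the variables $sZ_j$ are independent with distributions $\mathcal N_{\sigma(\theta_j+sb_j)}$, where

$$b_j=\kappa^{-1/2}\sum_{i\in I}A_{ji}x'_i,\qquad\theta_j=\kappa^{-1/2}\sum_{i\notin I}A_{ji}x'_i .$$

By (12), the Bhattacharyya coefficient of $\mathcal N_\mu$ and $\mathcal N_{\mu'}$ is $e^{-(\mu-\mu')^2/8\sigma^2}(1+O(N^{-19}))$. Hence the coefficient $\beta$ between the two conditional laws of $(x',sZ_J)$ given $s=\pm1$ satisfies

$$\beta\ge(1-o(1))\,\mathbb E\exp\Big(-\tfrac12\sum_{j\in J}b_j^2\Big)\ge(1-o(1))e^{-\gamma^2/2},$$

by Jensen's inequality and condition 3. Their total variation distance is at most $\sqrt{1-\beta^2}\le\gamma+o(1)$. Since $(x_I,y_J)$ is a function of $(x',sZ_J)$,

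$$|\mathbb E[s\,g(x_I,y_J)]|\le\gamma+o(1)\quad\text{whenever }|g|\le1.\tag{14}$$

*Step 2: a quadratic description with latent bits.* Completing the square and using (12) gives

$$\mathbb Ee^{\pm Z_j}\le2e^{\sigma^2/2}\,\mathbb Ee^{\pm\sigma\zeta_j}\le2N.$$

Thus $\max_j|Z_j|<3\log N$ except with probability at most $4/N$. Let $b$ be the least integer with $2^{b-1}\ge3\log N$. Replace the law of $(x,Z)$ by the law proportional to

$$e^H,\qquad H=-\sum_j(Z_j-\sigma\zeta_j)^2/2\sigma^2,\qquad\text{on }\{\max_j|Z_j|<2^{b-1}\}.$$

By (12), this changes the law by $o(1)$ in total variation.

Write $Z_j+(2^b-1)/2$ with $b$ binary digits. Then $H$ is quadratic in $x$ and these digits, and the leading digit determines $z_j=\operatorname{sgn}Z_j$. For a sign $t$, write $\bar t=(1-t)/2$. Introduce carry bits $c_j$ and set

$$G=\sum_j(\bar s+\bar z_j-\bar y_j-2c_j)^2 .$$

For each $(s,z)$, exactly one $(y,c)$ gives $G=0$, and it has $y_j=sz_j$.

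Collect $\bar s$, the digits and the carries into $h\in\{0,1\}^\nu$, where $\nu=N(b+1)+1$. The law of $(x,y,h)$ is proportional to $e^H\mathbf 1\{G=0\}$. It satisfies (13) and (14) up to $o(1)$.

*Step 3: masking the latent bits.* Choose a prime $q$ with $\sqrt\nu\le q\le2\lceil\sqrt\nu\rceil$, and distinct lines $\Gamma_1,\ldots,\Gamma_\nu$ in the plane $\mathbb F_q^2$. Let $B$ be the least power of two that is at least $N$.

Introduce an integer $u_p\in[0,B)$ for each point $p$, and a nonnegative integer $w_e$ for each $e\le\nu$. Write them in binary, giving $w_e$ enough digits to represent $qB$. The variables of the block are $x$, $y$ and these digits. Their number is $O(\nu\log N)=O(N\Lambda_N)$.

In $H$ and $G$, substitute the affine forms

$$h_e=w_e-\sum_{p\in\Gamma_e}u_p,$$

and put $G'=G+\sum_eh_e(h_e-1)$. Both $H$ and $G'$ are quadratic in the new variables. As the $h_e$ are integers, $G'\ge0$. Its zeros correspond bijectively to the tuples $(x,y,h,u)$ with $h$ binary, $G=0$ and $u$ arbitrary. Under the law proportional to $e^H\mathbf 1\{G'=0\}$, the triple $(x,y,h)$ is therefore distributed as in Step 2, and $u$ is independent and uniform.

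Any $m$ variables involve digits of at most $m$ of the integers $u_p,w_e$. Call these integers *seen*. Each line has $q\ge m$ points, and two lines share at most one. So each seen $w_e$ has a point $p(e)\in\Gamma_e$ such that $u_{p(e)}$ is unseen and $p(e)$ lies on no other seen line. This is the cover-free property used by Kautz and Singleton [13].

Condition on $(x,y,h)$ and on all the $u_p$ except the $u_{p(e)}$. The seen $w_e$ are then independent, each uniform on $B$ consecutive integers, and $h_e$ shifts its interval by at most one. Consequently, given $(x,y,h)$, the seen integers are within $m/B=o(1)$ in total variation of a fixed law.

Thus (14) extends to every function $g$ of at most $m$ block variables with $|g|\le1$. Combining this with (13),

$$\mathbb E(F-g)^2\ge\big(\mathbb E[s(F-g)]\big)^2\ge(3\gamma-o(1))^2>\gamma^2 .$$

Finally, the Ising models $R\propto e^{H-TG'}$ converge to this law as $T\to\infty$. A sufficiently large finite $T$ gives (11). ∎

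### C. From Blocks to Pairs of Models

Given an $m$-block, let $Q$ be the product of $t=\lceil2k/m\rceil$ copies of $R$, padded with independent uniform bits. With $F_i$ the copy of $F$ in block $i$, let

$$P\propto Q\exp\Big(\frac L{2t}\sum_{i=1}^tF_i\Big).$$

The exponent and the log-normalizer are each bounded by $L/2$, so A1 holds. A set of at most $k$ features meets at least $t/2$ blocks in at most $m$ variables each. The blocks are independent under $Q$, so conditional variances add, and

$$v(S)\ge\Big(\frac L{2t}\Big)^2\frac t2\,\gamma^2\ge c\min\{1,m/k\}.\tag{15}$$

Using instead $t=2k$ single uniform signs, with $F_i=x_i$, gives product distributions with

$$v(S)\ge L^2/(16k).\tag{16}$$

By Lemma 1, it remains only to choose the parameters.

*Part (a).* Put $m^*=c_1\min\{k,d/(k\Lambda_d)\}$, where $c_1$ is a small absolute constant. If $m^*$ is below a sufficiently large absolute constant, (16) proves (3).

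Otherwise let $m=\lfloor m^*\rfloor$. Use a Hadamard matrix whose order is the least power of two that is at least $m^2/\gamma^2$. The blocks from Lemma 8 use at most $C_0tm^2\Lambda_d\le3C_0km\Lambda_d\le d$ variables in total. Now (15) proves (3).

If only A1 and A2 are required, take $R$ to be the law of $(x,y)$ in Step 1. It is nowhere zero, satisfies (11), and has $O(m^2)$ variables. The factor $\Lambda_d$ disappears.

*Part (b).* For bounded $\Delta$, use (16). Otherwise apply Lemma 8 to the sparse good matrix with $\kappa=\Delta-2$. Let the resulting block have $d_0$ variables.

Replace each variable by a path of $d_0$ copies. Place the interaction of $R$ between $i$ and $j$ on the $j$th copy of $i$ and the $i$th copy of $j$. Use the $i$th copy of $i$ in the single-site terms and in $F$. Couple consecutive copies ferromagnetically. As this coupling tends to infinity, the copies become equal and their common values have law $R$. Hence (11) holds for a large finite coupling.

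The new model has maximum degree at most three, and at most $\kappa+2=\Delta$ once the edges of $F$ are added. It has $d_0^2=O(\Delta^{13})$ variables. Since $t\le2k$ and $m$ is of order $\Delta$, (15) proves (4). ∎

## Appendix D: Remaining Proofs

### A. Proof of Proposition 5

We use the Fourier addressing idea of Bernstein and Vazirani [14]. Let $N=2^r$ be the largest power of two with $2N\le d$, so that $N>d/4$. Index sign vectors $x,y$ by $\mathbb F_2^r$ and put

$$F=\sum_wy_w\,\hat x(w)^2,\qquad\hat x(w)=\frac1N\sum_u(-1)^{u\cdot w}x_u.$$

By Parseval's identity, $|F|\le1$. Let $Q\propto\exp(T\sum_{u,u'}x_ux_{u'}x_{u+u'})$ and $P\propto Qe^{LF/2}$, with any remaining coordinates uniform.

As $T\to\infty$, under $Q$ the vector $x$ becomes the character indexed by a uniform $w$, and $y$ is independent and uniform. In this limit $F=y_w$. Even given all of $x$ and $d/8$ fixed coordinates of $y$, its mean conditional variance is at least $1/2$. Choose $T$ large and apply Lemma 1. ∎

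### B. Proof of Theorem 6

The upper bound is (1) with $a=2$. For the converse, put $t=\lceil2k/|\mathcal X|\rceil\le3k/|\mathcal X|$ and $\lambda=\tanh(L/2t)$. Let $\chi(0)=1$ and $\chi(\alpha)=-1$ for $\alpha\ne0$.

Consider a star with center $z\in\mathcal X$ and leaves $(x_\alpha)_{\alpha\in\mathcal X}$. Let $R$ be a nowhere-zero product law under which $z$ is uniform and each $\chi(x_\alpha)$ has mean zero. The two distributions $R\cdot(1\pm\lambda\chi(x_z))$ factor over the star, and their log-ratio is $\pm L/t$.

Let $P$ and $Q$ be their $t$-fold products, padded with uniform variables. The stars use $t(|\mathcal X|+1)\le5k$ variables. Both distributions are Markov on a common tree, and A1 holds.

By symmetry, the Chernoff parameter is $1/2$. One star has Chernoff information $D_1^*=\log\cosh(L/2t)\ge L^2/(12t^2)$ and KL-divergence $D_1\ge D_1^*$.

Add all the centers to $S$, which cannot increase either loss. If $S$ contains a fraction $\theta$ of the leaves of a star, that star contributes $\theta D_1$ to $D(P_S\|Q_S)$. It contributes $-\log(1-\theta+\theta e^{-D_1^*})\le\theta D_1^*$ to $D^*(P_S,Q_S)$. The fractions sum to at most $k/|\mathcal X|\le t/2$. Both losses are therefore at least

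$$tD_1^*/2\ge L^2/(24t)\ge|\mathcal X|L^2/(72k).\qquad∎$$

### C. Proof of Proposition 7

Let $B=L+|\mathcal X|^2W_0\le C\sqrt a$. Let $\mathcal K$ be the convex hull of the constants $\pm B$ and the functions $\pm B\,\mathbf 1\{x_i=\alpha,x_j=\beta\}$, with $i=j$ allowed. By (8), $f\in\mathcal K$. Define

$$J(g)=\mathbb E_P\log(1+e^{-g})+\mathbb E_Q\log(1+e^g),$$

and let $\hat J$ be its empirical version.

Run $r=\lfloor k/2\rfloor$ Frank–Wolfe steps for $\hat J$ on $\mathcal K$, starting from zero. Each step adds one generating function and takes time $O(d^2(n+|\mathcal X|^2))$. Output the set $S$ of features used by the final iterate $g$.

Along any segment of $\mathcal K$ parametrized by $[0,1]$, the second derivative of $\hat J$ is at most $2B^2$. The Frank–Wolfe error after $r$ steps is at most twice this curvature bound divided by $r+2$ [11, Theorem 1]. Hence $\hat J(g)-\hat J(f)\le4B^2/(r+2)$.

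The logistic loss is 1-Lipschitz. Symmetrization, contraction, the maximal inequality for the generating functions, and the bounded differences inequality give

$$\sup_{\mathcal K}|\hat J-J|\le C_0B\sqrt{\log(d|\mathcal X|/\delta)/n}$$

with probability at least $1-\delta$. On this event, $J(g)-J(f)\le C\big(a/k+\sqrt{a\log(d/\delta)/n}\big)$.

For each $x$, the contribution of $x$ to $J$ is convex in $g(x)$ and minimized at $f(x)$. Its second derivative is at least $c\,Q(x)$ on $[-L,L]$. Clipping $g$ to this interval does not increase $J$, so $J(g)-J(f)\ge c\,v(S)$. Lemma 1 completes the proof. ∎
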